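# Chung's Law of the Iterated Logarithm for Empirical Copula Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the empirical copula comes, infinitely often, to the true copula in the uniform norm. The resulting law holds for every copula in every dimension. Its constant is largest under independence, and it takes this largest value for all copulas of full information dimension. In the bivariate case we prove the converse and find sharp bounds for the constant in terms of the dimension.

## 1 Introduction

This paper is concerned with the smallest values taken by the uniform norm of the empirical copula process as the sample grows. We ask how these values are affected by the dependence between the coordinates.

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent random vectors in $\mathbb R^d$, $d\ge2$, with distribution function $\mathbb F$, continuous margins $F_1,\dots,F_d$ and copula $\mathbb C$. The vectors $\mathbf U_i=(F_1(X_{1i}),\dots,F_d(X_{di}))$ have distribution $\mathbb C$. Write $\mathbb G_n$ for the empirical distribution function of $\mathbf U_1,\dots,\mathbf U_n$, $G_{jn}$ for its margins and $G_{jn}^-$ for their quantile functions. The empirical copula and the normalized empirical copula process are
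$$\mathbb C_n(\mathbf u)=\mathbb G_n(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d)),\qquad \mathbb A_n=\sqrt n\,(\mathbb C_n-\mathbb C).$$
Throughout, $\|\cdot\|$ is the supremum norm.

The large values of $\|\mathbb A_n\|$ have been studied since Deheuvels (1979). For twice continuously differentiable $\mathbb C$, Bouzebda and Zari (2008) approximate $\sqrt n\,\mathbb A_n$ by a single Gaussian process $\mathscr K^*_{\mathbb C}(\cdot,n)$ and deduce that, almost surely,
$$\limsup_{n\to\infty}\frac{\|\mathbb A_n\|}{\sqrt{2\log\log n}}=\sup_{\mathbf u}\{\operatorname{Var}\mathscr K^*_{\mathbb C}(\mathbf u,1)\}^{1/2}.\tag{1.1}$$
This constant involves $\mathbb C$ and its partial derivatives. Some smoothness is also assumed in the weak convergence theorem of Segers (2012), and without it uniform weak convergence can fail; see Bücher, Segers and Volgushev (2014).

We know of no counterpart of (1.1) for the limit inferior, that is, of no law of the type of Chung (1948). For the univariate uniform empirical process $\alpha_n$, Mogul'skii (1979) proved that $\liminf\sqrt{\log\log n}\,\|\alpha_n\|=\pi/\sqrt8$. Such laws rest on small ball probabilities. For the Brownian sheet, the order of their logarithm was found by Talagrand (1994) when $d=2$. For $d\ge3$, one bound is due to Dunker, Kühn, Lifshits and Linde (1999), and the matching bound is recent; see Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026, Corollary 1.4).

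These results, which are the closest to ours, correspond to the independence copula and hold up to constant factors. We compare an arbitrary copula, possibly singular, with the independence copula up to a factor $1+o(1)$. It follows that the limit inferior, unlike (1.1), is the same for a class of copulas that includes all absolutely continuous ones.

Section 2 introduces the Gaussian processes and states the results. Section 3 gives two applications. The proofs are collected in Section 4.

## 2 Main results

### 2.1 Gaussian processes

We identify a copula with its probability measure. For a finite measure $\mu$ on $[0,1]^d$ with atomless margins, let $\mathbb W_\mu$ be Gaussian white noise with control measure $\mu$, and let $\mathbb W_\mu(\mathbf u)=\mathbb W_\mu([\mathbf 0,\mathbf u])$, taken continuous. For Lebesgue measure this is the Brownian sheet $\mathbb W$.

The bridge $\mathbf B_{\mathbb C}=\mathbb W_{\mathbb C}-\mathbb C\,\mathbb W_{\mathbb C}(\mathbf 1)$ is independent of $\mathbb W_{\mathbb C}(\mathbf 1)$. The Kiefer process $\mathscr K_{\mathbb C}(\cdot,t)$ has stationary independent increments in $t$, and $\mathscr K_{\mathbb C}(\cdot,t)$ is distributed as $\sqrt t\,\mathbf B_{\mathbb C}$. The margins of a function $f$ on the cube are $f_j(x)=f(1,\dots,x,\dots,1)$. When the derivatives exist, $\mathscr K^*_{\mathbb C}(\cdot,t)$ is the image of $\mathscr K_{\mathbb C}(\cdot,t)$ under $f\mapsto f-\sum_j f_j\,\partial_j\mathbb C$.

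For a centered Gaussian process $X$, put
$$\phi(X;\varepsilon)=-\log\mathbb P(\|X\|\le\varepsilon),\qquad \phi_\mu(\varepsilon)=\phi(\mathbb W_\mu;\varepsilon),\qquad \phi(\varepsilon)=\phi(\mathbb W;\varepsilon).$$
The results on the Brownian sheet quoted above state that
$$\phi(\varepsilon)\asymp\varepsilon^{-2}\{\log(1/\varepsilon)\}^{2d-1}\qquad(\varepsilon\to0).\tag{2.1}$$
For $n\ge3$ define $b_n$ by $\phi(b_n)=\log\log n$. This sequence depends on $d$ alone, and
$$b_n\asymp(\log\log\log n)^{d-1/2}(\log\log n)^{-1/2}.$$

### 2.2 The law and its constant

Let $H_n$ be the Shannon entropy, in bits, of the masses that $\mathbb C$ gives to the dyadic cubes of side $2^{-n}$. The lower information dimension of Rényi (1959) is
$$\dim\mathbb C=\liminf_{n\to\infty}H_n/n\in[1,d].$$
Every absolutely continuous copula has dimension $d$. We call $\mathbb C$ *exact* if $-n^{-1}\log_2\mathbb C(Q_n)\to\dim\mathbb C$ in probability, where $Q_n$ is the dyadic cube of side $2^{-n}$ containing $\mathbf U_1$.

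**Theorem 2.1.** *Let $d\ge2$ and $\varepsilon\to0$.*

1. *Uniformly over all copulas, $\phi_{\mathbb C}(\varepsilon)\le(1+o(1))\,\phi(\varepsilon)$.*
2. *If $\dim\mathbb C=d$, then $\phi_{\mathbb C}(\varepsilon)\sim\phi(\varepsilon)$.*

**Theorem 2.2.** *For every copula $\mathbb C$, almost surely,*
$$\liminf_{n\to\infty}\frac{\|\mathbb A_n\|}{b_n}=\chi(\mathbb C),\qquad\text{where}\quad\chi(\mathbb C)=\liminf_{\varepsilon\to0}\Big\{\frac{\phi_{\mathbb C}(\varepsilon)}{\phi(\varepsilon)}\Big\}^{1/2}.$$
*In particular, the limit inferior never exceeds $1$, and it equals $1$ whenever $\dim\mathbb C=d$.*

**Theorem 2.3.** *Let $d=2$ and $D=\dim\mathbb C$.*

1. *$\chi(\mathbb C)=1$ if and only if $D=2$.*
2. *If $\mathbb C$ is exact, then*
$$(D-1)^{3/2}\le\chi(\mathbb C)\le(2-2/D)^{3/2}.\tag{2.2}$$
*The lower bound holds without exactness.*
3. *For every $D\in[1,2]$, each bound in (2.2) is attained by an exact copula of dimension $D$.*

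**Remark 2.4.** The extremal copulas are explicit. Let $1\le D<2$ and $\theta=2-D$, and define $S\subset\{1,2,\dots\}$ by $|S\cap[1,k]|=\lfloor\theta k\rfloor$ for all $k$. Let $V$ be uniform on $[0,1]$.

- $\mathbb C^-$ is the law of $(U,V)$ when the binary digits of $U$ are the digits of $V$ at the positions in $S$, read in order.
- $\mathbb C^+$ is the law of $(U,V)$ when $U$ has the same digits as $V$ at the positions in $S$, and independent fair digits elsewhere.

Under both, every charged dyadic square of side $2^{-k}$ has mass $2^{-2k+\lfloor\theta k\rfloor}$, so both are exact of dimension $D$. Yet $\mathbb C^-$ attains the lower bound in (2.2) and $\mathbb C^+$ the upper one.

If $S$ is instead the set of perfect squares, the first construction has dimension $2$. The constant is then that of independence, although $U$ is a function of $V$.

**Remark 2.5.** For $\mathbb C(\mathbf u)=p\prod_ju_j+(1-p)\min_ju_j$, the process $\mathbb W_{\mathbb C}$ is the sum of $\sqrt p\,\mathbb W$ and an independent process whose small ball exponent is $O(\varepsilon^{-2})$. By (4.1) and (4.6) below, $\chi(\mathbb C)=\sqrt p$. So all values in $[0,1]$ occur for every $d$. We do not know whether $\chi(\mathbb C)=1$ forces $\dim\mathbb C=d$ when $d\ge3$.

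## 3 Applications

### 3.1 The multivariate Kolmogorov–Smirnov statistic

Estimating the margins changes the constant in (1.1). It has no effect on the limit inferior, as the following multivariate version of Mogul'skii's theorem shows.

**Corollary 3.1.** *Let $\mathbb F_n$ be the empirical distribution function of $\mathbf X_1,\dots,\mathbf X_n$. Almost surely,*
$$\liminf_{n\to\infty}b_n^{-1}\sqrt n\,\|\mathbb F_n-\mathbb F\|=\chi(\mathbb C).$$

### 3.2 The lower tail of the limit law

Suppose that each $\partial_j\mathbb C$ exists and is continuous on $\{0<u_j<1\}$. Then $\|\mathbb A_n\|$ converges in law to $\|\mathscr K^*_{\mathbb C}(\cdot,1)\|$ (Segers, 2012). This limit depends on $\mathbb C$, but for copulas of full dimension its lower tail is distribution-free on the logarithmic scale.

**Corollary 3.2.** *Under this assumption, $\phi(\mathscr K^*_{\mathbb C}(\cdot,1);\varepsilon)\le(1+o(1))\phi(\varepsilon)$ as $\varepsilon\to0$. If $\dim\mathbb C=d$, the two sides are asymptotically equivalent.*

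## 4 Proofs

The main idea is to treat one coordinate as time. Dependence on that coordinate then appears as a time-varying covariance rate, and small ball probabilities can be bounded on both sides by Dirichlet eigenvalues.

### Preliminaries

**Fact 1** (Anderson, 1955; Royen, 2014). Under a centered Gaussian law, translating a symmetric convex set does not increase its probability, and any two symmetric convex sets are nonnegatively correlated.

Hence adding an independent process cannot decrease $\phi(X;\varepsilon)$. Also, if $X_1,\dots,X_k$ are jointly Gaussian and $\|X\|\le\sum\|X_i\|$, then
$$\phi\Big(X;\sum\delta_i\Big)\le\sum\phi(X_i;\delta_i).\tag{4.1}$$
The use of such an inequality to discard small perturbations follows Li (1999).

For integers $N\to\infty$, set
$$\varepsilon_N=2^{-N/2},\qquad h_N=2^NN^{2d-1},\qquad N^*=N+\lceil\sqrt N\rceil.$$
By (2.1), $\phi(s\varepsilon_N)\asymp h_N$ for each $s>0$. Processes and measures below may depend on $N$. Write $X\preceq X'$ if
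$$\phi(X;s'\varepsilon_N)\le\phi(X';s\varepsilon_N)+o(h_N)\quad\text{for all }0<s<s'.$$
This relation is transitive. Write $X\approx X'$ if it holds in both directions.

Call $Z$ *negligible* if $\phi(Z;s\varepsilon_N)=o(h_N)$ for all $s>0$. By (4.1), jointly Gaussian $X$ and $X'$ satisfy $X\approx X'$ if their difference is a sum of a fixed number of negligible processes. Each of the following conditions makes $Z$ negligible.

- **(N1)** $\mathbb E\|Z\|=o(\varepsilon_N)$.
- **(N2)** $Z$ takes values in a space of dimension $m=O(2^N)$, and $\mathbb E\|Z\|=O(N)$.

For (N1), use Markov's inequality. For (N2), cover the ball of radius $2\mathbb E\|Z\|$ by $(1+4\mathbb E\|Z\|/\varepsilon)^m$ balls of radius $\varepsilon$. Fact 1 then gives $\phi(Z;s\varepsilon_N)=O(N2^N)$.

We use two standard estimates, in which $c_d$ depends only on $d$. If the margins of $\mu$ have densities at most $2^\gamma$, Dudley's entropy bound gives
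$$\mathbb E\sup_{|\mathbf u-\mathbf u'|_\infty\le2^{-n}}|\mathbb W_\mu(\mathbf u)-\mathbb W_\mu(\mathbf u')|\le c_d\sqrt{n2^{\gamma-n}}.\tag{4.2}$$
For continuous centered Gaussian martingales $M_1,\dots,M_J$ with variances at most $\sigma^2$,
$$\mathbb E\max_j\|M_j\|\le c_d\,\sigma\sqrt{\log 2J}.\tag{4.3}$$

By continuity, suprema may be taken over $[0,1)^d$. Let $\lfloor\mathbf u\rfloor_n$ be $\mathbf u$ with each coordinate truncated after $n$ binary digits. Let $\mu^{[n]}$ be obtained from $\mu$ by spreading the mass of each dyadic cube of side $2^{-n}$ uniformly over that cube. The processes $\mathbb W_\mu$ and $\mathbb W_{\mu^{[n]}}$ have the same law on the grid of mesh $2^{-n}$. So (4.2) and (N1) give, for any sequence of copulas $\mu$,
$$\mathbb W_\mu\approx\mathbb W_\mu(\lfloor\cdot\rfloor_{N^*})\approx\mathbb W_{\mu^{[N^*]}}.\tag{4.4}$$

Finally, binary expansion writes a box $[\mathbf 0,\mathbf v)\subset[0,1)^r$ as a disjoint union of sets $R_{\mathbf k}(\mathbf v)$, $\mathbf k\in\{1,2,\dots\}^r$. Each is either empty or a dyadic box of *shape* $\mathbf k$, meaning that its sides are $2^{-k_j}$. We put $|\mathbf k|=\sum k_j$.

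### Two eigenvalue bounds

Fix a seminorm on $\mathbb R^m$ with open unit ball $\Omega$. For a positive semidefinite matrix $a$, let
$$\lambda(a)=\inf\Big\{\tfrac12\int\langle a\nabla f,\nabla f\rangle:\ f\in C_c^\infty(\Omega),\ \int f^2=1\Big\}.$$
As an infimum of nonnegative linear functions, $\lambda$ is positively homogeneous, monotone and superadditive.

Let $(Y_t)_{0\le t\le1}$ be a continuous centered Gaussian process in $\mathbb R^m$ with independent increments and covariance $\int_0^ta(s)\,ds$, where $a(\cdot)$ is a step function. Put $\bar a=\int_0^1a(s)\,ds$, and let $\|Y\|$ be the supremum over $t$ of the seminorm of $Y_t$.

**Lemma 4.1.** *We have $\phi(Y;\varepsilon)\le\varepsilon^{-2}\lambda(\bar a)$. If the seminorm is a norm, then also, for every $\eta>0$,*
$$\phi(Y;\varepsilon)\ge\frac1{(1+\eta)^2\varepsilon^2}\int_0^1\lambda(a(t))\,dt-m\log(1+1/\eta).\tag{4.5}$$

The first bound is a form of the principle that time variation favors survival; compare Hutson, Shen and Vickers (2001). We prove it with the logarithmic test function of Moser (1964).

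*Proof.* By scaling, take $\varepsilon=1$. Assume first that every $a(t)$ is nonsingular. Let
$$w(t,x)=\mathbb P(x+Y_s-Y_t\in\Omega\text{ for all }s\in[t,1]).$$
This function is positive and continuous on $[0,1]\times\Omega$, and $w(1,\cdot)=1$. Inside each interval on which $a$ is constant, it is smooth and solves $\partial_tw=-\frac12\operatorname{div}(a\nabla w)$. For $f$ as in the definition of $\lambda$, integration by parts gives
$$\frac d{dt}\int f^2\log w=\int f\langle a\nabla f,\nabla\log w\rangle-\frac12\int f^2\langle a\nabla\log w,\nabla\log w\rangle\le\frac12\int\langle a\nabla f,\nabla f\rangle.$$
Integrate over $t$ and use $w(0,x)\le w(0,0)$, which holds by Fact 1. We obtain $-\log w(0,0)\le\frac12\int\langle\bar a\nabla f,\nabla f\rangle$, and the first bound follows.

For the second, let $w'$ be defined like $w$ with $\Omega'=(1+\eta)\Omega$. Over a time interval of length $\tau$ on which $a$ is constant, the transition operator killed on leaving $\Omega'$ has norm $\exp\{-\tau(1+\eta)^{-2}\lambda(a)\}$ in $L^2(\Omega')$. Moreover $w'(0,x)\ge\mathbb P(\|Y\|\le1)$ for $x\in\eta\Omega$. Therefore
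$$\eta^m|\Omega|\,\mathbb P(\|Y\|\le1)\le\int_{\Omega'}w'(0,x)\,dx\le(1+\eta)^m|\Omega|\exp\Big\{-\frac{\int_0^1\lambda(a(t))\,dt}{(1+\eta)^2}\Big\}.$$

In the singular case, add to $Y$ an independent Brownian motion whose variance tends to zero. The first bound passes to the limit by Fact 1, with $f$ fixed. The bound on $\int w'$ passes to the limit by Fatou's lemma, since $\Omega'$ is open and $\lambda$ is monotone. □

**Lemma 4.2.** *If the seminorm is $M(y)=\max_{j\le J}|\langle z_j,y\rangle|$ with $|z_j|^2\le r$, then*
$$\phi(Y;\varepsilon)\le c\,\varepsilon^{-2}\,r\operatorname{tr}(\bar a)\log 2J$$
*for an absolute constant $c$.*

*Proof.* Let $f_0^2$ be the density of $N(0,\sigma^2I)$, where $\sigma\sqrt{2r\log2J}=1/6$. Under this law $M$ has mean at most $1/6$. Put $f=f_0\min\{1,(2-3M)_+\}$. Then $f\in H_0^1(\Omega)$, $\int f^2\ge1/2$, and
$$\int\langle\bar a\nabla f,\nabla f\rangle\le\frac{\operatorname{tr}\bar a}{2\sigma^2}+18\,r\operatorname{tr}\bar a.$$
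Apply Lemma 4.1. □

### Proof of Theorem 2.1

Write $\mathbf u=(\mathbf v,t)$ with $\mathbf v\in[0,1)^{d-1}$.

**Step 1: a finite-dimensional approximation.** Call a sequence of probability measures $\mu$ *flat* if their densities are step functions on rectangular grids, bounded by $2^{\gamma_N}$ for integers $0\le\gamma_N=o(N)$. Put
$$X_\mu(\mathbf v,t)=\sum_{|\mathbf k|\le N}\mathbb W_\mu(R_{\mathbf k}(\mathbf v)\times[0,t]).$$
We claim that $\mathbb W_\mu\approx X_\mu$ for flat $\mu$.

Let $n=N^*+\gamma_N$. By (4.2), replacing $\mathbf v$ with $\lfloor\mathbf v\rfloor_n$ changes $\mathbb W_\mu$ by a negligible process, and it does not change $X_\mu$. The terms with $|\mathbf k|>n$ have total variance $O(n^{d-2}2^{-N^*})$. Their sum is negligible by (4.3) and (N1).

There remain $r\le(n-N)n^{d-2}=o(N^{d-1})$ shapes with $N<|\mathbf k|\le n$. Apply Lemma 4.2 to the vector $(\mathbb W_\mu(R\times[0,t]))_R$, indexed by all dyadic boxes of these shapes. Here $\operatorname{tr}\bar a=r$, each $z_j$ is a zero-one vector with at most $r$ ones, and $J\le2^{n(d-1)}$. At radius $s\varepsilon_N$ the bound is $O(2^Nr^2N)=o(h_N)$. This proves the claim.

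The functions $X_\mu(\cdot,t)$ lie in a space of dimension $O(N^{d-2}2^N)=o(h_N)$ that does not depend on $\mu$. Equip it with the supremum norm. For a probability measure $\nu$ on $[0,1]^{d-1}$, let $\lambda_N(\nu)$ be the value of $\lambda$ at the covariance of $X_{\nu\otimes dt}(\cdot,1)$.

For Lebesgue measure, the claim, Lemma 4.1 and (2.1) give $\phi(s\varepsilon_N)\sim s^{-2}2^N\lambda_N(\mathrm{Leb})$ for each $s>0$. By monotonicity this holds locally uniformly in $s$. Hence
$$\phi(s\varepsilon)\sim s^{-2}\phi(\varepsilon)\qquad(\varepsilon\to0).\tag{4.6}$$
By (4.6) and monotonicity, asymptotic bounds for $\phi_{\mathbb C}/\phi$ need only be proved along the sequences $s\varepsilon_N$. It therefore suffices to show that $\mathbb W_\mu\preceq\mathbb W$ for every sequence of copulas $\mu$, and that $\mathbb W\preceq\mathbb W_{\mathbb C}$ when $\dim\mathbb C=d$.

**Step 2: proof of assertion 1.** By (4.4), assume $\mu=\mu^{[N^*]}$. Let $\nu$ be the law under $\mu$ of the first $d-1$ coordinates, and put $\mu'=\nu\otimes dt$. We show that $\mathbb W_\mu\preceq\mathbb W_{\mu'}$. Doing this for each coordinate in turn leads to Lebesgue measure.

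We use a cutting familiar from orthogonal range searching. Put $n=N^*$ and $\delta=2^{-N}N^{-d}$. Consider the dyadic boxes $R\subset[0,1)^{d-2}$ with shapes in $\{1,\dots,n\}^{d-2}$; for $d=2$ there is one trivial box. Cut each $[0,1)\times R$ along the first axis into consecutive *pieces* of $\nu$-mass $\delta$, leaving a remainder of smaller mass. The total number of pieces is
$$m\le n^{d-2}/\delta=O(h_N/N).$$

Let $\mathbf v=(v_1,\mathbf v')$ lie on the grid of mesh $2^{-n}$. For each box $R=R_{\mathbf k}(\mathbf v')$, take those pieces of $[0,1)\times R$ that lie in $[0,v_1)\times R$, and let $A_{\mathbf v}$ be the disjoint union of all of them. Then
$$\nu([\mathbf 0,\mathbf v)\setminus A_{\mathbf v})\le n^{d-2}\delta=O(2^{-N}N^{-2}).$$
Put $Y_\mu(\mathbf v,t)=\mathbb W_\mu(A_{\mathbf v}\times[0,t])$, and define $Y_{\mu'}$ with the same sets. By (4.2), (4.3) and (N1), $\mathbb W_\mu\approx Y_\mu$ and $\mathbb W_{\mu'}\approx Y_{\mu'}$.

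As processes in $t$, both $Y_\mu$ and $Y_{\mu'}$ take values in one normed space of dimension at most $m$. They have the same covariance $\bar a$ at $t=1$, and the covariance rate of $Y_{\mu'}$ is constant. The two parts of Lemma 4.1 give
$$\phi(Y_\mu;(1+\eta)\varepsilon)\le\frac{\lambda(\bar a)}{(1+\eta)^2\varepsilon^2}\le\phi(Y_{\mu'};\varepsilon)+m\log(1+1/\eta).$$
Thus $Y_\mu\preceq Y_{\mu'}$, as required.

**Step 3: $\mathbb W\preceq\mathbb W_\mu$ for flat $\mu$.** We use induction on the number of coordinates on which the densities depend. If there are none, $\mu$ is Lebesgue measure. Otherwise relabel so that $t$ is one of them, and write $\mu=p(t)\,\nu_t(d\mathbf v)\,dt$ with probability measures $\nu_t$.

Among the finitely many $\nu_t$ with $p(t)\ge1/N$, let $\nu$ minimize $\lambda_N$. Then $\mu'=\nu\otimes dt$ has density at most $N2^{\gamma_N}$, so it is flat, and it depends on fewer coordinates. Moreover,
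$$\int_0^1p(t)\lambda_N(\nu_t)\,dt\ge(1-1/N)\,\lambda_N(\nu).$$
Apply (4.5) to $X_\mu$ and the first part of Lemma 4.1 to $X_{\mu'}$. This yields $X_{\mu'}\preceq X_\mu$. By Step 1, $\mathbb W_{\mu'}\preceq\mathbb W_\mu$, and the induction is complete.

**Step 4: proof of assertion 2.** Put $I_n=nd-H_n\ge0$. If $\dim\mathbb C=d$, then $I_n=o(n)$. The density $g$ of $\mathbb C^{[N^*]}$ satisfies $\int g\,(\log_2g)_+\le I_{N^*}+1$. Take
$$\gamma_N=\big\lceil\{N(I_{N^*}+1)\}^{1/2}\big\rceil=o(N).$$
By Markov's inequality, the set $\{g>2^{\gamma_N}\}$ has $\mathbb C^{[N^*]}$-mass $o(1)$. The normalized restriction $\mu$ to its complement is flat, and $\mathbb C^{[N^*]}\ge(1-o(1))\mu$. Step 3, Fact 1 and (4.4) give $\mathbb W\preceq\mathbb W_\mu\preceq\mathbb W_{\mathbb C}$. □

### Proofs of Theorem 2.2 and of the corollaries

Let $\boldsymbol\alpha_n=\sqrt n(\mathbb G_n-\mathbb C)$.

**Fact 2** (Csörgő and Horváth, 1988). For any $\mathbb C$, on a suitable probability space, almost surely,
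$$\|\boldsymbol\alpha_n-n^{-1/2}\mathscr K_{\mathbb C}(\cdot,n)\|=O(n^{-1/(4d)}(\log n)^{3/2}).$$

**Fact 3.** Let $B$ be a standard Brownian bridge, $\mathcal H$ the unit ball of its Cameron–Martin space, and $\Phi$ the standard normal distribution function. As $\delta\to0$, $\phi(B;\delta)=O(\delta^{-2})$. By Borell (1975), $B$ lies within uniform distance $\delta$ of $M\mathcal H$ with probability at least $\Phi(M+\Phi^{-1}(e^{-\phi(B;\delta)}))$. By Birman and Solomjak (1967), $\mathcal H$ is covered by $e^{O(1/\delta)}$ uniform balls of radius $\delta$.

Let $\mathcal T$ be the class of maps $Tf=f-\Psi(f_1,\dots,f_d)$, where $\Psi$ takes $d$ bounded functions on $[0,1]$ to a bounded function on the cube, $\Psi(0)=0$, and
$$\|\Psi(f_1,\dots,f_d)-\Psi(g_1,\dots,g_d)\|\le\sum_j\|f_j-g_j\|.$$

**Lemma 4.3.** *For fixed $\eta\in(0,1)$, uniformly in $T\in\mathcal T$ as $\varepsilon\to0$,*
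$$\phi_{\mathbb C}((1+\eta)\varepsilon)-o(\phi(\varepsilon))\le-\log\mathbb P(\|T\mathbf B_{\mathbb C}\|\le\varepsilon)\le\phi_{\mathbb C}((1-\eta)\varepsilon)+o(\phi(\varepsilon)).$$

*Proof.* Put $L=\phi(\varepsilon)$, so that $\varepsilon^{-2}=o(L)$. The margins of $\mathbf B_{\mathbb C}$ are standard Brownian bridges. The event occurs if $\|\mathbf B_{\mathbb C}\|\le(1-\eta)\varepsilon$ and each margin has norm at most $\eta\varepsilon/d$. Facts 1 and 3 give the upper bound.

For the lower bound, use Fact 3 with $\delta=\eta\varepsilon/(4d)$ and $M=3\sqrt L$. Outside an event of probability $de^{-2L}$, every margin lies within $2\delta$ of a deterministic set of $e^{O(M/\delta)}=e^{o(L)}$ functions. Replace the arguments of $\Psi$ by such functions, take a union bound, and remove the resulting shift by Fact 1. This gives
$$\mathbb P(\|T\mathbf B_{\mathbb C}\|\le\varepsilon)\le de^{-2L}+e^{o(L)}\,\mathbb P(\|\mathbf B_{\mathbb C}\|\le(1+\eta/2)\varepsilon).$$
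The last probability is at most $e^{-\phi_{\mathbb C}((1+\eta)\varepsilon)}/\mathbb P(|\mathbb W_{\mathbb C}(\mathbf 1)|\le\eta\varepsilon/2)$. The term $de^{-2L}$ is absorbed by Theorem 2.1(1). □

Since $0\le\partial_j\mathbb C\le1$, Corollary 3.2 follows from Lemma 4.3, Theorem 2.1 and (4.6).

Now extend $\mathbb C$ to $\mathbb R^d$ as a distribution function, and set
$$T_nf(\mathbf x)=f(\mathbf x)-\sqrt n\,\Big\{\mathbb C\big((x_j+n^{-1/2}f_j(x_j))_{j\le d}\big)-\mathbb C(\mathbf x)\Big\}.$$
Copulas are $1$-Lipschitz for the $\ell^1$ norm. Hence $T_n\in\mathcal T$ and, for $m\le n$,
$$\|T_nf-T_mg\|\le(d+1)\|f-g\|+2d(\sqrt{n/m}-1)\|g\|.\tag{4.7}$$

Almost surely $\mathbb A_n(G_{1n}(x_1),\dots,G_{dn}(x_d))=T_n\boldsymbol\alpha_n(\mathbf x)$, and the arguments on the left exhaust the grid $\{0,1/n,\dots,1\}^d$. Rounding $\mathbf u$ up to this grid does not change $\mathbb C_n(\mathbf u)$. So $\|\mathbb A_n\|$ and $\|T_n\boldsymbol\alpha_n\|$ differ by at most $d/\sqrt n$. With $Z_n=n^{-1/2}\mathscr K_{\mathbb C}(\cdot,n)$, Fact 2 reduces the theorem to
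$$\liminf_{n\to\infty}\|T_nZ_n\|/b_n=\chi(\mathbb C)\quad\text{a.s.}$$

*Lower bound.* Let $0<c<\chi(\mathbb C)$. By Lemma 4.3 and (4.6), there is $p>1$ such that $\mathbb P(\|T_nZ_n\|\le cb_n)\le(\log n)^{-p}$ for large $n$. Choose $\tau>0$ with $(1-\tau)p>1$, and put $n_k=\lfloor\exp(k^{1-\tau})\rfloor$. By the Borel–Cantelli lemma, $\|T_{n_k}Z_{n_k}\|>cb_{n_k}$ eventually.

We have $n_{k+1}/n_k-1=O(k^{-\tau})$. Lévy's inequality and the Gaussian tail of $\|\mathbf B_{\mathbb C}\|$ give, almost surely,
$$\|Z_{n_k}\|=O(\sqrt{\log k}),\qquad\max_{n_k\le n\le n_{k+1}}\|Z_n-Z_{n_k}\|=O(k^{-\tau/2}\sqrt{\log k}).$$
By (4.7), $\|T_nZ_n-T_{n_k}Z_{n_k}\|=o(b_{n_k})$ on this range. As $b_n$ decreases, the limit inferior is at least $c$.

*Upper bound.* Let $\chi(\mathbb C)<c_1<c_2<c_3<c$ and $n_k=k^k$. The processes
$$B^{(k)}=\frac{\mathscr K_{\mathbb C}(\cdot,n_k)-\mathscr K_{\mathbb C}(\cdot,n_{k-1})}{\sqrt{n_k-n_{k-1}}}$$
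are independent copies of $\mathbf B_{\mathbb C}$. Almost surely $\|Z_{n_k}-B^{(k)}\|=O(\sqrt{(\log k)/k})=o(b_{n_k})$. It suffices to show that the independent events $E_k=\{\|T_{n_k}B^{(k)}\|\le cb_{n_k}\}$ satisfy $\sum\mathbb P(E_k)=\infty$.

There are arbitrarily small $\varepsilon$ with $\phi_{\mathbb C}(\varepsilon)\le c_1^2\phi(\varepsilon)$. For such an $\varepsilon$, consider the indices $k$ with $\log\log n_k\le c_2^2\phi(\varepsilon)$. There are $\exp\{(c_2^2+o(1))\phi(\varepsilon)\}$ of them. For each, $b_{n_k}\ge\varepsilon/c_3$ by (4.6), so Lemma 4.3 gives $\mathbb P(E_k)\ge\exp\{-(c_1^2+o(1))\phi(\varepsilon)\}$. The series therefore diverges, and Theorem 2.2 is proved.

Corollary 3.1 follows from the same argument with $T_n$ replaced by the identity, because $\sqrt n\|\mathbb F_n-\mathbb F\|=\|\boldsymbol\alpha_n\|$. □

### Proof of Theorem 2.3

From now on $d=2$. For a vector $q$ with nonnegative entries, let $\lambda(q)$ be $\lambda(\operatorname{diag}q)$ for the norm $\max_i|y_1+\dots+y_i|$. Let $\Lambda_n<\infty$ be the supremum of $\lambda(q)$ over probability vectors with $2^n$ entries.

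For such a $q$, a process $Y$ with constant covariance rate $\operatorname{diag}q$ has a simple description. Its partial sums are distributed as the Brownian sheet on the vertical lines with abscissas $q_1+\dots+q_i$.

**Step 1: strips.** Let $\mu$ be a measure with a step density and total mass $|\mu|$, and let $k<l$. Denote by $V_{k,l}$ the family of variables $\mathbb W_\mu([x,x')\times[0,t])$, where $x$ is the left end of a dyadic interval of length $2^{-k}$ and $x'$ is a multiple of $2^{-l}$ in its closure. Applying Lemma 4.1 in each of the $2^k$ independent columns gives
$$\phi(V_{k,l};\varepsilon)\le|\mu|\,\Lambda_{l-k}\,\varepsilon^{-2}.\tag{4.8}$$
The same holds with the coordinates exchanged. Also, optimizing in (4.1) shows that if $\|X\|\le\sum\|X_i\|$ and $\phi(X_i;\varepsilon)\le A_i\varepsilon^{-2}$ for all $\varepsilon$, then
$$\phi(X;\varepsilon)\le\Big(\sum A_i^{1/3}\Big)^3\varepsilon^{-2}.\tag{4.9}$$

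Apply this to $\|V_{0,k+l}\|\le\|V_{0,k}\|+\|V_{k,k+l}\|$, for a product measure whose $2^{k+l}$ columns have masses $q$. Letting $\varepsilon\to0$ and then $\eta\to0$ in (4.5), we find
$$\Lambda_{k+l}^{1/3}\le\Lambda_k^{1/3}+\Lambda_l^{1/3}.$$
So $\Lambda_n/n^3$ converges to some $\kappa$.

By (4.4), (4.6) and (4.8), $\phi(\varepsilon_N)\le(1+o(1))2^N\Lambda_{N^*}$. By (4.5), applied to the sheet on any $2^N$ lines as above, $\phi(\varepsilon_N)\ge(1-o(1))2^N\Lambda_N$. In view of (2.1), $\kappa>0$ and
$$\phi(\varepsilon_N)\sim\kappa\,2^NN^3.\tag{4.10}$$

**Step 2: the lower bound.** We first show that, uniformly over probability vectors $q$ with $2^N$ entries,
$$\lambda(q)\ge\kappa H(q)^3-o(N^3),\tag{4.11}$$
where $H(q)$ is the entropy in bits.

Fix an integer $R\ge2$. For $0\le r<R$, let $q^{(r)}$ keep the entries with $rN/R\le\log_2(1/q_i)<(r+1)N/R$ and set the others to zero. Let $q^{(R)}$ keep the remaining entries. Denote the total mass of $q^{(r)}$ by $p_r$.

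Suppose $r\ge2$ and $p_r\ge1/N$, and put $n=\lfloor(r-1)N/R\rfloor$. For large $N$ the entries of $q^{(r)}/p_r$ are at most $2^{-n^*}$, so the corresponding vertical lines are $2^{-n^*}$-dense. Lemma 4.1, (4.1), (4.2) and (4.6) give
$$2^n\lambda(q^{(r)}/p_r)\ge(1-o(1))\,\phi(\varepsilon_n).$$
By superadditivity and (4.10),
$$\lambda(q)\ge\kappa\sum_rp_r\{(r-1)_+N/R\}^3-o(N^3).$$
On the other hand, $H(q)\le1+\sum_rp_r(r+1)N/R$. Jensen's inequality gives (4.11) on letting $N\to\infty$ and then $R\to\infty$.

Now let $\mu$ be any copula, possibly depending on $N$. Under $\mu^{[N^*]}$, let $q_t$ be the conditional law of the first $N$ digits of the first coordinate, given that the second coordinate equals $t$. The quantity $I_n=2n-H_n$ is the mutual information between the first $n$ digits of the two coordinates. Hence $\int_0^1H(q_t)\,dt\ge N-I_{N^*}(\mu)$.

Apply (4.5) to the restriction of $\mathbb W_{\mu^{[N^*]}}$ to the lines $u_1=i2^{-N}$. With (4.11), Jensen's inequality and (4.4), we obtain, for each $s>0$,
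$$\frac{\phi_\mu(s\varepsilon_N)}{\phi(s\varepsilon_N)}\ge\Big(1-\frac{I_{N^*}(\mu)}N\Big)_+^3-o(1).\tag{4.12}$$
For $\mu=\mathbb C$ we have $\limsup I_n/n=2-D$. This proves the lower bound in (2.2).

**Step 3: the upper bound and assertion 1.** The case $D=2$ is covered by Theorem 2.2, so let $D<\beta<2$. Call a dyadic square of side $2^{-K}$ *heavy* if its mass is at least $2^{-\beta K}$. By Markov's inequality, there is $p>0$ such that the heavy squares have total mass at least $p$ for infinitely many $K$. If $\mathbb C$ is exact, any $p<1$ will do.

Along these $K$, put $N=\lceil\beta K\rceil$, so that there are at most $2^N$ heavy squares. Let $\mu=\mathbb C^{[N^*]}=\mu_1+\mu_2$, where $\mu_1$ is the restriction to the heavy squares. For $\mathbf u$ on the grid of mesh $2^{-N^*}$ and $\bar{\mathbf u}=\lfloor\mathbf u\rfloor_K$,
$$\begin{aligned}\mathbb W_\mu(\mathbf u)={}&\mathbb W_\mu([\bar u_1,u_1)\times[0,u_2))+\mathbb W_\mu([0,\bar u_1)\times[\bar u_2,u_2))\\&+\mathbb W_{\mu_2}([\lfloor u_1\rfloor_{N-K},\bar u_1)\times[0,\bar u_2))\\&+\mathbb W_{\mu_2}(\lfloor u_1\rfloor_{N-K},\bar u_2)+\mathbb W_{\mu_1}(\bar{\mathbf u}).\end{aligned}$$
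Each of the last two terms is a linear function of at most $2^N$ Gaussian variables, and is negligible by (N2). The first three satisfy (4.8) with constants $\Lambda_{N^*-K}$, $\Lambda_{N^*-K}$ and $(1-p)\Lambda_{2K-N}$. By (4.4), (4.9) and (4.10),
$$\chi(\mathbb C)^{2/3}\le\frac{2(\beta-1)+(1-p)^{1/3}(2-\beta)}{\beta}<1.$$
This proves assertion 1. For exact $\mathbb C$, let $p\uparrow1$ and $\beta\downarrow D$ to obtain the upper bound in (2.2).

The two bounds in (2.2) coincide for $D\in\{1,2\}$. It remains to treat the copulas of Remark 2.4 for $1<D<2$.

**Step 4: the copula $\mathbb C^-$.** Let $\mu=(\mathbb C^-)^{[N^*]}$ and $K=\lfloor\theta N\rfloor$. For $\mathbf u$ on the grid of mesh $2^{-N^*}$, put $x=\lfloor u_1\rfloor_K$ and $y=\lfloor u_2\rfloor_N$. Then
$$\mathbb W_\mu(\mathbf u)=\mathbb W_\mu([x,u_1)\times[0,u_2))+\mathbb W_\mu([0,x)\times[y,u_2))+\mathbb W_\mu(x,y).$$
The second term is negligible by (4.8), since $\Lambda_{N^*-N}=o(N^3)$. The first $N$ digits of $V$ determine the first $K$ digits of $U$, so only $2^N$ rectangles of shape $(K,N)$ are charged. The third term is therefore negligible by (N2).

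The first term satisfies (4.8) with constant $\Lambda_{N^*-K}\sim\kappa(D-1)^3N^3$. Hence $\chi(\mathbb C^-)\le(D-1)^{3/2}$, and equality holds by Step 2.

**Step 5: the copula $\mathbb C^+$.** Let $\mu=\mathbb C^+$, $K=\lceil N/D+N^{2/3}\rceil$ and $\mu'=\mu^{[K]}$. Under $\mu'$, digits are shared only at the positions in $S\cap[1,K]$. For large $N$ we thus have $I_{N^*}(\mu')=\lfloor\theta K\rfloor$, and the right side of (4.12) for $\mu'$ tends to
$$(1-\theta/D)^3=(2-2/D)^3.$$
It suffices to prove that $\mathbb W_\mu\approx\mathbb W_{\mu'}$.

Put $e(k,l)=k+l-\lfloor\theta\min(k,l)\rfloor$. This function is nondecreasing in each variable, and $e(k,l)\ge D\min(k,l)$. Under either measure, a dyadic rectangle of shape $(k,l)$ has mass at most $2^{-e(k,l)}$.

For $\mathbf u$ on the grid of mesh $2^{-N^*}$, let $g_{\mathbf u}$ be the indicator of the union of the rectangles $R_{(k,l)}(\mathbf u)$ with $e(k,l)\le N^*$. The omitted part of $[\mathbf 0,\mathbf u)$ has mass $O(N^22^{-N^*})$. By (N1), we need only compare the processes $\mathbb W_\mu(g_{\mathbf u})$ and $\mathbb W_{\mu'}(g_{\mathbf u})$.

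Let $x_k$ and $y_k$ denote binary digits. Each $g_{\mathbf u}$ is a linear combination of the Walsh functions
$$w_{A,B}(x,y)=(-1)^{\sum_{k\in A}x_k+\sum_{k\in B}y_k},\qquad e(\max A,\max B)\le N^*,$$
where $\max\emptyset=0$. Two of these are equal in $L^2(\mu)$ if $A\triangle A'=B\triangle B'\subset S$, and are orthogonal otherwise. The same holds in $L^2(\mu')$ with $S\cap[1,K]$ in place of $S$. Thus the $\mu'$-classes of equal functions refine the $\mu$-classes. We count the *exceptional* $\mu'$-classes, those that are not whole $\mu$-classes.

If $(A,B)$ belongs to one, there is a pair $(A',B')$ in the family with $A\triangle A'=B\triangle B'\subset S$ and $j=\max(A\triangle A')>K$. Let $l$ be the largest integer with $e(j,l)\le N^*$. Then $l\le N^*/D<K$ for large $N$. In particular, neither pair has $j$ in both of its sets.

Exchanging the coordinates if necessary, we may therefore assume that $j\in A$ and $j\in B'$. It follows that $B,A'\subset[1,l]$, and so $A\setminus[1,l]\subset S\cap(l,j]$. The Walsh functions of the first $l$ digits of both coordinates form $2^{e(l,l)}$ classes under $\mu'$, and
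$$e(l,l)=e(j,l)-(j-l)\le N^*-(j-l).$$
There are at most $2^{\theta(j-l)+1}$ choices for $A\setminus[1,l]$. Summing over $j\le N^*$ and the two orders of the coordinates, the number of exceptional classes is at most
$$4N^*\,2^{N^*-(D-1)(K-N^*/D)}=o(2^N).$$

Each of the two processes is built from independent standard normal variables, one for each class. Use the same variable for every class common to $\mu$ and $\mu'$, and independent variables for all other classes. The difference of the processes is then a linear function of $o(2^N)$ variables, and its expected supremum is $O(\sqrt N)$. It is negligible by (N2).

Hence $\mathbb W_\mu\approx\mathbb W_{\mu'}$. Together with Step 3, this gives $\chi(\mathbb C^+)=(2-2/D)^{3/2}$. □
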